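\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\Pf}{\noindent{\em Proof. }}
\newcommand{\qd}{\hfill $\square$ \medskip}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Zeros of the two-variable zeta function of a code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what becomes of the Riemann hypothesis for a linear code when the field is extended. All codes are assumed non-MDS, with $d,d^\perp\geq 2$. Only finitely many satisfy the hypothesis over both their own field and a proper extension. But if a sufficiently long binary or ternary self-dual code satisfies it, then over every extension of degree at least $400$ all but two zeros lie on the critical circle. For binary self-dual codes with $d>8$, this behaviour over all large extensions is equivalent to the bound in Clifford's theorem. We also show that the Riemann hypothesis implies the asymptotic Gilbert-Varshamov bound and, for formally self-dual codes with $q\geq 4$, Duursma's Clifford property.
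\end{abstract}

\section{Introduction}

In \cite{Duu1}, \cite{Duu2} Duursma attached a zeta function to a linear code. Its Riemann hypothesis holds for some codes and fails for others \cite{Duu3}. In \cite{Duu4} he defined a two-variable version $Z(T,u)$, modelled on that of Pellikaan for curves \cite{Pel}. At $u=q^m$ it is the zeta function of the code with coefficients extended to $\F_{q^m}$. For a curve, the Riemann hypothesis over one field of constants is equivalent to that over any other. We ask how much of this is true for a code.

Taken literally, very little is. Apart from MDS codes and degenerate codes, the hypothesis can hold over both $\F_q$ and a proper extension only if $q\leq 4$ and $n\leq 32$ (Theorem \ref{thm:two}). Every long code acquires two real zeros in the extension (Proposition \ref{prop:real}). Our main result is that, for long binary and ternary self-dual codes and extensions of degree at least $400$, the hypothesis is inherited by all the other zeros (Theorem \ref{thm:main}).

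The reason lies in another topic of \cite{Duu4}, the analogue of Clifford's theorem. It is shown there that $2r(A)\geq |A|$ for every set $A$ of columns of a self-dual code, and that this Clifford property can fail for formally self-dual codes. We use a sharper inequality, which involves the genus of the code, and show that it governs the zeros for large $u$ (Theorems \ref{thm:large} and \ref{thm:iff}). For long binary and ternary codes of rate one half, it follows from the Riemann hypothesis over the ground field. For $q\geq 4$ and any length, the hypothesis restores the Clifford property for formally self-dual codes (Theorem \ref{thm:cl}).

The zeros have mostly been used to bound the minimum distance from above. In the other direction, Kasparian and Marinov \cite{KasMar} deduce from the Riemann hypothesis that $(\sqrt q-1)^{2g}\leq\binom nd$, which is no restriction for $q\leq 4$. We show that for every $q$ the absence of real zeros already implies the asymptotic Gilbert-Varshamov bound (Theorem \ref{thm:GV}).

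Some of these results have counterparts in number theory. Terras \cite{Ter} obtains real zeros of Epstein zeta functions from small lattice minima. Lagarias and Rains \cite{LagRai} observe numerically that the two-variable zeta function of $\mathbb Q$ seems to satisfy a Riemann hypothesis only for special values of the second variable. Zeta functions with two real zeros and all others on the critical line occur in \cite{LagSuz}.

\section{Special sets and zeta functions}

Let $C$ be an $[n,k,d]$ code over $\F_q$, with $A_w$ words of weight $w$ and dual distance $d^\perp$. Let $g=n+1-k-d$ and $g^\perp=k+1-d^\perp$. Throughout, {\em we assume that $C$ is not MDS and that $d,d^\perp\geq 2$.} Then $g,g^\perp\geq 1$ and $k,n-k\geq 2$. By the Griesmer bound, a subcode of dimension two has support of size at least $d+d/q$, and
\begin{equation}\label{eq:gr}
d\leq q(g+1).
\end{equation}

For a set $A$ of columns of a generator matrix, with rank $r(A)$ and complement $\bar A$, write
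\[
h^0=h^0(A)=k-r(A),\qquad h^1=h^1(A)=|A|-r(A).
\]
Thus $h^0$ is the dimension of the subcode of $C$ supported on $\bar A$, and $h^1$ is that of the subcode of $C^\perp$ supported on $A$. Call $A$ {\em special} if both are positive.

A special set has $d^\perp\leq|A|\leq n-d$. Enlarging it to a set of rank $k-1$ shows that $h^1\leq g$, and dually $h^0\leq g^\perp$. Special sets of sizes $d^\perp$ and $n-d$ exist, and they have $(h^0,h^1)=(g^\perp,1)$ and $(1,g)$, respectively.

\begin{defi}[\cite{Duu4}]
The two-variable zeta function of $C$ is given by $Z(T,u)(u-1)T^{1-g}=W_n^+(uT,T^{-1})$, where
\[
W_n^+(x,y)=\sum_A \binom{n}{|A|}^{-1}x^{h^0}y^{h^1}
+\frac{x^{k+1}}{1-x}+\frac{y^{n-k+1}}{1-y}.
\]
\end{defi}

Let $P(T,u)=(1-T)(1-uT)Z(T,u)$. Ranks do not change when the field is extended, so by \cite{Duu4} the zeta polynomial of $C\otimes\F_{q^m}$ is $P(T,q^m)$. We collect the special sets in the polynomial
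\[
D(x,y)=\sum_A\binom{n}{|A|}^{-1}\sum_{l=1}^{\min(h^0,h^1)}x^{h^0-l}y^{h^1-l}
=\sum_{i,j\geq 0}\pi_{ij}x^iy^j.
\]
It is a two-variable form of the reduced polynomial in \cite{KasMar}. The coefficient $\pi_{ij}\geq 0$ is the fraction of the sets of size $k-i+j$ that have $h^0>i$. The dual code has polynomial $D(y,x)$.

\begin{lem}\label{lem:F}
Let $u>1$, $x=uT$ and $y=T^{-1}$. Then
\[
P(T,u)=T^gF(x,y),\qquad\text{where } F=1-(x-1)(y-1)D.
\]
If $E_a(u)$ is the average of $u^{h^0(A)}$ over the sets of size $a$, then
\begin{equation}\label{eq:E}
(u-1)D(x,y)=\sum_{a=0}^n\left(E_a(u)-\max(1,u^{k-a})\right)T^{k-a},
\end{equation}
and all coefficients on the right are nonnegative.
\end{lem}

\Pf Multiplied by $xy-1$, the inner sum in $D$ becomes $x^{h^0}y^{h^1}-x^{k-|A|}$ for $|A|\leq k$, and $x^{h^0}y^{h^1}-y^{|A|-k}$ for $|A|\geq k$. This gives (\ref{eq:E}), and also
\[
W_n^+=\frac{1-xy}{(1-x)(1-y)}+(xy-1)D.
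\]
The first claim follows by substitution. \qd

So $P(T,u)$ has degree $g+g^\perp$ in $T$ and constant term $p_0=\pi_{0,g-1}\geq\binom nd^{-1}$. Note that $F=1$ at $T=1/u$ and at $T=1$. Moreover
\begin{equation}\label{eq:b}
Z(T,u)=\frac{T^g}{(1-T)(1-uT)}+T^{g-1}D(uT,T^{-1})=\sum_{i\geq 0}b_i(u)T^i
\end{equation}
has nonnegative coefficients. For $i<g$, the coefficient $b_i(u)$ is the average of $(u^{h^0}-1)/(u-1)$ over the sets with $|\bar A|=d+i$.

\begin{defi}
The code satisfies the Riemann hypothesis (RH) at a real number $u>1$ if all zeros of $P(T,u)$ lie on the circle $|T|=u^{-1/2}$. It satisfies weak RH at $u$ if at most two zeros lie off the circle, and these are real.
\end{defi}

RH for $C$ is equivalent to RH for $C^\perp$. For $u=q$, the following lemma is in \cite{KasMar}.

\begin{lem}\label{lem:prod}
If RH holds at $u$, then $g=g^\perp$, and for $xy=u$,
\[
F(x,y)=\prod_{i=1}^g\frac{x+y-t_i}{u+1-t_i},
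\qquad\text{with } -2\sqrt u\leq t_i\leq 2\sqrt u.
\]
\end{lem}

\Pf A reciprocal zero $\alpha$ has $|1-\alpha|=\sqrt u\,|1-\alpha/u|$. Hence $u^g=P(1,u)/P(1/u,u)=u^{(g+g^\perp)/2}$. The zero $u^{-1/2}$ has even multiplicity, since $P$ is positive at $T=1/u$ and $T=1$. The degree is even, so the same is true for $-u^{-1/2}$. Thus $P=p_0\prod(1-t_iT+uT^2)$, and $P(1,u)=1$ determines $p_0$. \qd

\section{Real zeros and the Gilbert-Varshamov bound}

Let $H_q(s)=s\log_q(q-1)-s\log_qs-(1-s)\log_q(1-s)$.

\begin{thm}\label{thm:GV}
Suppose that $P(T,q)$ has no zero of odd multiplicity in $(1/q,1)$, as is the case under RH at $q$. Then
\[
\sum_{w>0}A_wz^w\leq 5n\,q^{k-n}(1+(q-1)z)^n,\qquad\text{for } 0<z\leq 1.
\]
In particular $A_w\leq 5n\,q^{k-n+nH_q(w/n)}$ for $0<w\leq(1-1/q)n$. If $d$ is in this range, then
\[
\frac kn\geq 1-H_q\left(\frac dn\right)-\frac{\log_q 5n}{n}.
\]
\end{thm}

\Pf By assumption $F\geq 0$ on the interval. Take $x=qT=1+1/n$. Since $n\geq 4$,
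\[
(q-1)D(x,y)\leq\frac{q-1}{(x-1)(y-1)}=\frac{n(q-1)x}{q-x}
\leq\frac{nx}{2-x}\leq\frac{5n}3.
\]
The same bound holds for each term in (\ref{eq:E}). With $T^{a-k}\leq x^nq^{k-a}$ and $x^n<2.72$, we find
\[
E_a(q)-1\leq\left(1+\frac{5n}3x^n\right)q^{k-a}\leq 5n\,q^{k-a}.
\]
Counting the pairs of a nonzero word and a set of size $a$ on which it vanishes gives
\[
\sum_{w>0}A_w\binom{n-w}{a}\leq 5n\binom na q^{k-a}.
\]
Multiply by $(1-z)^az^{n-a}$ and sum over $a$ to obtain the first claim. For the others, take $z=w/((q-1)(n-w))$ and use $A_d\geq 1$. \qd

Over an extension field, real zeros are the rule.

\begin{prop}\label{prop:real}
For fixed $q$ and sufficiently large $n$, the polynomial $P(T,u)$ has at least two distinct zeros in $(1/u,1)$ for every $u\geq q^2$.
\end{prop}

\Pf By duality we may assume $k\leq n/2$. Any $k-2$ columns lie in a subspace of codimension two, and the $q+1$ hyperplanes through it cover the other columns. For fixed $j$, the probability that $j+2$ randomly chosen other columns all lie in one of these hyperplanes is at least $(q+1)^{-j-1}-o(1)$, by convexity. This is then a lower bound for $\pi_{0j}$, so $D(0,q+1)\to\infty$ with $n$. At $T=1/(q+1)$ we have $x\geq 4/3$ and $y=q+1$, and therefore $F<0$ for large $n$. \qd

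\section{The Riemann hypothesis over two fields}

\begin{thm}\label{thm:two}
Let RH hold at $u$ and at $v$, with $1<u<v$, and let $\rho=4\sqrt u/(\sqrt u+1)^2$. Then
\[
\sqrt v-1\leq\frac{\sqrt u-1}{\sqrt{1-\rho^g}}\leq\sqrt u+1.
\]
If $u=q$ and $v=q^m$ for an integer $m\geq2$, then $n\leq 32$ and $(u,v)$ is one of
\[
(2,4),\quad(2,8),\quad(3,9),\quad(4,16).
\]
In the first case $g\leq 5$, and in the other cases $g=1$.
\end{thm}

\Pf At $x=y=\sqrt u$, each factor in Lemma \ref{lem:prod} lies in $[0,\rho]$. Likewise $F(\sqrt v,\sqrt v)\geq 0$. As $D$ has nonnegative coefficients,
\[
\frac{1-\rho^g}{(\sqrt u-1)^2}\leq D(\sqrt u,\sqrt u)
\leq D(\sqrt v,\sqrt v)\leq\frac1{(\sqrt v-1)^2}.
\]
Together with $\rho^g\leq\rho$ this proves the inequalities. The four pairs are the solutions of $q^{m/2}\leq\sqrt q+2$.

For $xy=q$ and $t=x+y$ we have $D=(1-F)/(q+1-t)$. Let $t$ tend to $q+1$. Since $q\leq\sqrt v$,
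\[
\frac g{(\sqrt q+1)^2}\leq\sum_{i=1}^g\frac1{q+1-t_i}=D(q,1)
\leq D(\sqrt v,\sqrt v)\leq\frac1{(\sqrt v-1)^2}.
\]
This gives the bounds for $g$. Finally $n=d+d^\perp+2g-2\leq 32$, by (\ref{eq:gr}) for $C$ and $C^\perp$. \qd

All four pairs occur. For $g=g^\perp=1$, the polynomial $D$ is a constant $1/h$, and RH at $u$ means $|u+1-h|\leq 2\sqrt u$ (compare \cite{KimHyu}). The binary $[8,4,4]$ code has $h=5$ and the ternary $[12,6,6]$ code has $h=7$. Repeating four of the five points of the projective line over $\F_4$ gives a $[9,2,7]$ code with $h=9$.

\section{The Clifford bound and zeros over large fields}

\begin{defi}
A code with $g=g^\perp$ satisfies the Clifford bound if
\[
h^0(A)+h^1(A)\leq g+1\qquad\text{for all special sets } A.
\]
It does so strictly if equality occurs only for $h^0=1$ or $h^1=1$.
\end{defi}

For a geometric Goppa code with divisor $G$ of degree less than $n$, we have $h^0(A)=l(G-A)$. If $G$ is nonspecial and the code and its dual have the genus of the curve, the bound follows from Clifford's theorem, as in \cite{Mun}. It is then strict if the curve is not hyperelliptic.

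The Clifford property $2r(A)\geq|A|$ of \cite{Duu4} says that $h^0+h^1\leq k$. For $n=2k$, it holds trivially for nonspecial sets, and it follows from the Clifford bound because $g+1=k-(d-2)$.

Let $\Delta$ be the maximum of $h^0+h^1$ over the special sets, and call a special set {\em tight} if it attains the maximum. Let $a'$ and $a''$ be the smallest and the largest size of a tight set, and let
\[
L(z)=\sum_{A\text{ tight}}\binom n{|A|}^{-1}z^{k-|A|}.
\]

\begin{thm}\label{thm:large}
Let $g=g^\perp\geq 2$, and write the zeros of $P(T,u)$ as $T=z/\sqrt u$.
\begin{enumerate}
\item[(1)] As $u\to\infty$, exactly $a''-a'$ of the $2g$ numbers $z$ have finite nonzero limits, and the others tend to $0$ or $\infty$. We have $a''-a'\leq 2g-2$, with equality if and only if the Clifford bound holds.
\item[(2)] A self-dual code that satisfies the Clifford bound strictly satisfies weak RH at all sufficiently large $u$.
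\end{enumerate}
\end{thm}

\Pf We have $x=\sqrt u\,z$ and $y=\sqrt u/z$. The part of $D$ of highest total degree has degree $\Delta-2$ and comes from the tight sets. Hence, coefficient by coefficient,
\begin{equation}\label{eq:lim}
u^{-\Delta/2}F(\sqrt u\,z,\sqrt u/z)\longrightarrow-L(z).
\end{equation}
The limit has $a''-a'$ nonzero zeros, and the first claim follows by continuity of zeros. Now $a''-a'\leq n-d-d^\perp=2g-2$. Equality says that there are tight sets of both extreme sizes, that is, $\Delta=g+1$. This proves (1).

For a self-dual code, $D$ is symmetric, so $F$ and $L$ are real on $|z|=1$. Under the Clifford bound, the outer terms of $L$ are $p_0(z^{g-1}+z^{1-g})$. Suppose that
\begin{equation}\label{eq:inner}
\text{the other coefficients of $L$ have sum less than $2p_0$.}
\end{equation}
This is so in (2), where they vanish. Then $L$ alternates in sign on the $(2g-2)$-th roots of unity. By (\ref{eq:lim}) so does $F$ for large $u$, which gives $2g-2$ zeros on the circle. Also $F<0$ at $z=1$, so the last two zeros are real, one in each of $(1/u,u^{-1/2})$ and $(u^{-1/2},1)$. \qd

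For binary codes with $d>8$ we can do without strictness. The proof uses the uncrossing argument known from minimum cuts in graphs.

\begin{thm}\label{thm:iff}
For a binary self-dual code with $d>8$, the following are equivalent.
\begin{enumerate}
\item[(1)] The Clifford bound holds.
\item[(2)] Weak RH holds at all sufficiently large $u$.
\item[(3)] Weak RH holds at $u=2^m$ for infinitely many $m$.
\end{enumerate}
\end{thm}

\Pf We have $g\geq 2$ by (\ref{eq:gr}), so (3) implies (1) by Theorem \ref{thm:large}. It remains to derive (\ref{eq:inner}) from (1).

The function $\lambda(A)=2r(A)-|A|=k-h^0-h^1$ is submodular, and $\lambda(A)=\lambda(\bar A)$. On nonspecial sets it equals $|A|$ or $|\bar A|$. Thus, if $|A|,|\bar A|\geq d-1$, then $\lambda(A)\geq d-2$, with equality precisely when $A$ is tight. As $d$ is even, tight sets have even size. From $\lambda(A\cap B)+\lambda(A\cup B)\leq\lambda(A)+\lambda(B)$ we get, for tight sets $A$ and $B$,
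\begin{equation}\label{eq:cross}
|A\cap B|,\ |\bar A\cap\bar B|\geq d-1
\quad\Longrightarrow\quad A\cap B\text{ is tight.}
\end{equation}
Let $\mathcal T$ be the family of tight sets with $d<|A|\leq k$. Two of its members always have $|\bar A\cap\bar B|\geq|A\cap B|$.

Each $A\in\mathcal T$ has size $a>2d$. Indeed, it supports a subcode of dimension $l=(a-d)/2+1\geq 2$. If $a<2d$, then $l\leq d/2$, and the Plotkin bound gives $2d\geq 2^l(d+2-2l)\geq 4(d-2)$. If $a=2d$, it gives $4d\geq 2^{d/2+1}$. Both are impossible for $d>8$.

Distinct minimal members $I,J$ of $\mathcal T$ are disjoint. By (\ref{eq:cross}) and minimality, $|I\cap J|\leq d$. So $I\setminus J$ and $J\setminus I$ have size greater than $d$. By (\ref{eq:cross}) for $I$ and $\bar J$, the set $I\setminus J$ is in $\mathcal T$, and so it equals $I$.

Fix a minimal member $I$, of size $2b$, so that $d<b\leq n/4$. The members that contain $I$ are closed under intersection and have even size. By inclusion-exclusion, the atoms of the Boolean algebra that they generate have even size. We can therefore divide $\bar I$ into pairs such that each of these members is a union of $I$ and some pairs. At most $\binom{k-b}{s-b}$ of them have size $2s$. For $b\leq s\leq n/4$,
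\[
\binom nb\binom{k-b}{s-b}\leq 2^{b-s}\binom nb\binom{n-b}{s-b}
=2^{b-s}\binom sb\binom ns
\]
and
\[
\binom ns\binom n{2s}^{-1}=\prod_{i=1}^s\frac{s+i}{n-2s+i}
\leq\left(\frac23\right)^s.
\]
It follows that
\[
\sum_{I\subseteq A\in\mathcal T}\binom n{|A|}^{-1}
\leq\binom nb^{-1}\sum_{s\geq b}\binom sb\frac{2^b}{3^s}
=\frac32\binom nb^{-1}<\frac{2b}n\binom nd^{-1}.
\]
The last step uses $\binom nb=\frac{n-b+1}b\binom n{b-1}>\frac{3n}{4b}\binom nd$. Summing over the disjoint sets $I$ shows that $\mathcal T$ contributes less than $\binom nd^{-1}\leq p_0$ to $L(1)$. The same holds for the complements, and (\ref{eq:inner}) follows. \qd

\section{Clifford type theorems under the Riemann hypothesis}

A set that violates the Clifford bound gives a large subcode with small support. We show that such a subcode has more words of low weight than Theorem \ref{thm:GV} allows. The tool is a form of the linear programming bound \cite{MRRW}. Estimates of this kind are due to Kalai and Linial \cite{KalLin} and to Litsyn \cite{Lit}. We include a proof, by the method of \cite{NavSam}. The lemma applies to arbitrary linear codes.

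\begin{lem}\label{lem:LP}
Fix $q$, $0<\gamma<1-1/q$ and $\epsilon>0$, and let
\[
\xi=\frac1q\left(\sqrt{(q-1)(1-\gamma)}-\sqrt\gamma\right)^2.
\]
As $a\to\infty$, every linear code of length $a$ and dimension $l\geq(H_q(\gamma)+\epsilon)a$ has, for some $w$ with $0<w\leq(\xi+o(1))a$, at least $\binom aw(q-1)^wq^{l-a}/(2qa^2)$ words of weight $w$.
\end{lem}

\Pf Let $M$ be the adjacency operator of the Hamming graph on $\F_q^a$, and let $B$ be the ball of radius $\lfloor\gamma a\rfloor$ around $0$. Let $\mu$ be the largest eigenvalue of the graph induced on $B$. Let $f\geq 0$ be its eigenfunction, extended by zero, with $\sum f^2=1$. Then $f$ depends only on the weight, and $Mf\geq\mu f$ everywhere.

On the normalized indicator functions of the spheres, $M$ is tridiagonal, with entries $(q-2)j$ and $\sqrt{(q-1)(j+1)(a-j)}$. Testing with the sum of the outer $\lfloor\sqrt a\rfloor$ of these functions in $B$ gives
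\[
\mu/a\geq(q-2)\gamma+2\sqrt{(q-1)\gamma(1-\gamma)}-o(1)=q-1-q\xi-o(1).
\]

The convolution $\psi=(Mf-\mu f+f)*f$ is nonnegative, with $\psi(0)\geq 1$. Its Fourier transform at a vector $v$ of weight $w$ is
\[
\hat\psi(v)=((q-1)a-qw-\mu+1)\hat f(v)^2,
\]
where $\hat f$ is real and depends only on $w$. By Poisson summation, the sum of $\hat\psi$ over the code is at least $q^l$. The zero word contributes at most $qa|B|\leq qa\,q^{aH_q(\gamma)}$, which is less than $q^l/2$ for large $a$. So the words of some weight $w>0$ contribute at least $q^l/(2a)$. Their contribution is positive, which forces $w\leq(\xi+o(1))a$. By Parseval's identity, each contributes at most $qa\cdot q^a/(\binom aw(q-1)^w)$. \qd

We use the following constants, with $R=\theta(1-\xi)$. The last three columns are rounded.
\[
\begin{array}{c|ccc|ccc}
q&\theta&\gamma&\xi&H_q(\gamma)&2H_q(\xi/2)-H_q(\xi)&R\\ \hline
2&0.45&1/17&9/34&0.3228&0.2939&0.3309\\
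3&0.49&2/27&32/81&0.2871&0.2940&0.2964
\end{array}
\]
What matters is that $\theta<1/2$ and that $R$ exceeds the two entries before it.

\begin{prop}\label{prop:sub}
Let $q\in\{2,3\}$, let $n=2k$ be sufficiently large, and suppose that
\begin{equation}\label{eq:bin}
A_w\leq n^2q^{nH_q(w/n)-k},\qquad\text{for } 0<w\leq k.
\end{equation}
Then $d/q>0.052\,n$, and every subcode of dimension $l\geq 1$ that is supported on $a\leq k$ coordinates has $l-1\leq\theta(a-d)$.
\end{prop}

\Pf The first claim follows from $A_d\geq 1$ and $H_q(0.052\,q)<0.493$. Suppose that the second fails for a sequence of codes with $n\to\infty$. The offending subcodes have $l\geq 2$, so $a-d\geq d/q\to\infty$.

Choose any $\xi'>\xi$ with $\theta(1-\xi')>H_q(\gamma)$. If $d>\xi'a$, puncture the subcode to length $a_1=\lceil(a-d)/(1-\xi')\rceil\leq a$. The result has minimum distance at least $a_1-(a-d)\geq\xi'a_1$ and dimension $l>\theta(1-\xi')(a_1-1)$. For large $n$ this contradicts Lemma \ref{lem:LP}. Hence $d\leq(\xi+o(1))a$, and $l\geq(R-o(1))a$.

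Now apply the lemma to the subcode itself. Along a subsequence, $a/n\to\alpha\in(0,1/2]$ and $w/a\to\omega\in(0,\xi]$. Comparison with (\ref{eq:bin}) gives
\[
\alpha(H_q(\omega)+R-1)\leq H_q(\alpha\omega)-1/2.
\]
As $H_q$ is concave, $H_q(\alpha\omega)-\alpha H_q(\omega)$ increases with $\omega$. So the concave function
\[
\Phi(s)=H_q(s\xi)-sH_q(\xi)+s(1-R)-1/2
\]
has $\Phi(\alpha)\geq 0$. Also $\Phi(1)=1/2-R>0$, and therefore $\Phi(1/2)\geq 0$. This says that $2H_q(\xi/2)-H_q(\xi)\geq R$, contrary to the table. \qd

\begin{thm}\label{thm:cl}
Let $C$ be a code of length $n=2k$ that satisfies RH at $q$.
\begin{enumerate}
\item[(1)] If $q\in\{2,3\}$ and $n$ is sufficiently large, then $C$ satisfies the Clifford bound strictly, and so has the Clifford property.
\item[(2)] If $q\geq 4$, then $C$ has the Clifford property.
\end{enumerate}
\end{thm}

\Pf (1) Lemma \ref{lem:prod} gives $d=d^\perp$, and by Theorem \ref{thm:GV} both $C$ and $C^\perp$ satisfy (\ref{eq:bin}). For a special set with $a=|\bar A|\leq k$, Proposition \ref{prop:sub} gives
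\[
h^0+h^1=2h^0+k-a\leq g+1-(1-2\theta)(a-d).
\]
The value $g+1$ requires $a=d$, and then $h^0=1$. For $|A|\leq k$, use the dual code.

(2) Suppose not. Then some set $A$ of size $2s+1$ has rank at most $s$. Let $|\bar A|=2s'+1$, so that $s+s'=k-1$. We have $s,s'\geq 1$, because $d^\perp,d\geq 2$. Of two complementary sets of size $k$, one meets $A$ in more than $s$ columns and is dependent. So $\pi_{00}\geq 1/2$.

Now let $|B|=k-1$. If $|B\cap A|>s$, then $B$ is dependent and counts towards $\pi_{10}$. If $|B\cap A|<s$, then $r(\bar B)\leq s+s'<k$, and $\bar B$ counts towards $\pi_{01}$. The numbers of sets $B$ with $|B\cap A|=s-1,\,s,\,s+1$ are in the ratio
\[
\frac s{s+2}:1:\frac{s'}{s'+2}.
\]
Hence $\pi_{10}+\pi_{01}\geq 2/5$, and
\[
(\sqrt q-1)^2D(\sqrt q,\sqrt q)\geq D(2,2)\geq 1/2+4/5>1.
\]
But $F(\sqrt q,\sqrt q)\geq 0$ by Lemma \ref{lem:prod}. \qd

The condition $q\geq 4$ in (2) is sharp. The direct sum of the repetition code of length three and its dual is formally self-dual, and has three columns of rank one. Here $20D=11+4x+4y+xy$. With $t=x+y$, we find $20F=4t^2+t-19$ at $u=2$, and $20F=4t^2-2t-36$ at $u=3$. In each case both roots lie in $[-2\sqrt u,2\sqrt u]$, so RH holds.

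The proof of (1) also applies to random self-dual codes with $q\in\{2,3\}$. A self-orthogonal vector of weight $0<w\leq k$ lies in a fraction $1/(q^{k-1}+1)$ of the self-dual codes \cite[Chapter 19]{MacSlo}. By Markov's inequality, (\ref{eq:bin}) fails for a fraction $O(1/n)$ of them. So almost all binary and ternary self-dual codes satisfy the Clifford bound strictly. By Theorem \ref{thm:large} they satisfy weak RH for all $u$ beyond a bound that may depend on the code.

\section{Extensions of binary and ternary self-dual codes}

Under RH over the ground field, that bound can be taken independent of the code.

\begin{thm}\label{thm:main}
There is a constant $n_0$ with the following property. Let $q\in\{2,3\}$, and let $C$ be a self-dual code over $\F_q$ of length $n\geq n_0$ that satisfies RH at $q$. Then, for every $u\geq q^{400}$, the polynomial $P(T,u)$ has $2g-2$ simple zeros on the circle $|T|=u^{-1/2}$ and two real zeros off it.
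\end{thm}

\Pf Theorem \ref{thm:GV} shows that Proposition \ref{prop:sub} applies. With (\ref{eq:gr}), we may assume that $d/q$ and $g-1$ both exceed $n/20$. In the notation of (\ref{eq:b}), let
\[
Q(T)=\sum_{i<g-1}b_i(u)T^i+\tfrac12b_{g-1}(u)T^{g-1}.
\]
On the circle, $x$ and $y$ are complex conjugates. Since $D$ is symmetric,
\begin{equation}\label{eq:Re}
F=1-2|x-1|^2\,\mathrm{Re}\left(T^{1-g}Q(T)\right),
\qquad\text{for } |T|=u^{-1/2}.
\end{equation}
We show that $Q$ has no zeros in the disc $|T|\leq u^{-1/2}$, by comparing it with $Z(T,q)$.

For $i<g$, a set with $|\bar A|=d+i$ has $h^0-1\leq\theta i$, by Proposition \ref{prop:sub}. Comparing the sums $1+u+\cdots+u^{h^0-1}$ and $1+q+\cdots+q^{h^0-1}$ term by term gives
\[
b_i(q)\leq b_i(u)\leq(u/q)^{\theta i}\,b_i(q).
\]
For $i<d/q$ we have $h^0\leq 1$, and so $b_i(u)=b_i(q)$. Thus the coefficient of $T^i$ in $Q(T)-Z(T,q)$ vanishes for $i<n/20$. For every $i$ it has absolute value at most $(u/q)^{\theta i}b_i(q)$. The assumption $u\geq q^{400}$ gives $(u/q)^\theta u^{-1/2}\leq 1/120$. Hence, on the disc,
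\[
|Q(T)-Z(T,q)|\leq\sum_{i\geq n/20}b_i(q)\,120^{-i}\leq 3^{-n/20}Z(1/40,q).
\]

By RH, $P(T,q)=p_0\prod(1-\alpha_jT)$, with $2g\leq n$ factors and $|\alpha_j|\leq\sqrt3$. The disc has radius at most $2^{-200}$. Therefore
\[
Z(1/40,q)\leq 2p_0\,e^{n/20},\qquad
|Z(T,q)|\geq\tfrac12p_0\,e^{-n/1000}\quad\text{on the disc.}
\]
As $(e/3)^{1/20}<e^{-1/250}$, we obtain $|Q(T)|\geq\frac14p_0\,e^{-n/1000}$ on the disc, for all $n$ beyond a bound that does not depend on $u$.

It follows that $T^{1-g}Q(T)$ winds $g-1$ times around the origin as $T$ goes once around the circle. Its absolute value there exceeds $1$, because $|T|^{1-g}\geq 2^{10n}$ and $p_0\geq 2^{-n}$. Starting at $T=u^{-1/2}$, we find $2g-2$ points in cyclic order at which it is real and alternately positive and negative. Since $|x-1|>1$, formula (\ref{eq:Re}) shows that $F$ alternates in sign at these points. This gives $2g-2$ distinct zeros on the circle. Finally $F<0$ at $T=u^{-1/2}$, which gives a zero in each of $(1/u,u^{-1/2})$ and $(u^{-1/2},1)$. These are all $2g$ zeros. \qd

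We have not computed $n_0$ or optimized the exponent $400$. We do not know whether Theorem \ref{thm:cl}(1) and Theorem \ref{thm:main} have analogues for $q\geq 4$.

Some condition on the length is needed in both. The direct sum of two ternary $[4,2,3]$ codes is self-dual, with $g=2$ and $35D=17+5x+5y+xy$. At $u=3$ we find $7F=(x+y)^2-9$, so RH holds. But the columns of one summand have $h^0+h^1=4>g+1$. By Theorem \ref{thm:large}, with $a'=a''=4$, none of the zeros lies on the circle once the field is large enough.

\end{document}
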